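# One Gradient at a Time: A Short Proof of Adam's Rare-Event Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

When the descent direction is carried by rare gradients, Adam's mean update can point the wrong way or be small relative to its accumulated noise. Anonymous (2026) proved this for general iid gradients. We give a shorter proof of their full quantitative statement. Reversal follows from two applications of Cauchy–Schwarz. Suppression follows from deleting one gradient from the optimizer's memory: a single tangent-line inequality then controls the drift and both bounds on the noise, without an expansion of the update. All constants are explicit. The reversal result no longer needs a fourth-moment bound or momentum close to one, and its logarithmic factor can be dropped when the signed-mass ratio is bounded.

## 1 Introduction

Adam divides a moving average of gradients by the square root of a moving average of their squares (Kingma & Ba, 2015). A large, rare gradient therefore raises the denominator that is applied to it. Reddi et al. (2018) showed by example that this can reverse the direction of learning.

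Theorem 2.1 of *Learnable Multipliers* (Anonymous, 2026) describes the effect for general gradient laws. If informative gradients are too rare for the optimizer's memory, the mean update is reversed. If many of them fit in memory, the mean has the correct sign but is small, while the accumulated noise has order one. The second statement takes most of the work, because it must hold uniformly as the events become rare and only four moments are available. The original proof compares Adam with its linearization and controls the errors in its value and derivatives.

Three observations let us avoid this comparison:

O1. The positive and negative gradients make separately bounded contributions to the update. Reversal therefore needs no concentration estimate.

O2. The Laplace transform of Adam's second moment is bounded by that of a gamma law. Its inverse moments are therefore close to one after normalization.

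O3. A gradient acts through the numerator and the denominator, and the square root gives the second effect a factor $1/2$. Bounding that effect in absolute value is enough to keep the noise away from zero.

**Our contribution.** Section 2 states the theorem. Section 3 proves both parts from first principles, with one auxiliary lemma, and then records a stronger reversal criterion that the proof also gives.

The only earlier proof we know is the original one. We keep several of its ideas: an event-free window, Laplace transforms of leave-out denominators, martingale projections, and the gradient's sign as a test function. Appendix A compares the two proofs and discusses related work, including Heilman & Mohanty (2026), Kar (2026) and Kim (2026).

## 2 Adam's stationary response to rare gradients

**Setup.** Let $(g_t)_{t\in\mathbb Z}$ be iid copies of a negative batch gradient $g$, with $\mathbb P(g=0)=0$ and $\mathbb Eg^4<\infty$. Write $g^\pm=\max(\pm g,0)$, $p=\mathbb P(g>0)\in(0,1/2]$ and $q=1-p$. Set

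$$
m_\pm=\mathbb E\big[|g|\,\big|\,\pm g>0\big],\qquad 
K_{\pm,r}=\frac{\mathbb E\big[|g|^r\,\big|\,\pm g>0\big]}{m_\pm^r}\ge1\quad(r=2,4),\qquad 
\chi=\frac{pm_+}{qm_-}.
$$

We assume that the signed-mass ratio $\chi$ exceeds one, so that $\mathbb Eg>0$.

Both momenta equal $\beta=1-\alpha\in(0,1)$, and the denominator has no offset. The weights $w_j=\alpha\beta^j$, $j\ge0$, sum to one. The stationary moments and update are

$$
M_t=\sum_{j\ge0}w_jg_{t-j},\qquad V_t=\sum_{j\ge0}w_jg_{t-j}^2,\qquad Y_t=\frac{M_t}{\sqrt{V_t}}\in[-1,1].
$$

The drift and the integrated noise are

$$
b=\mathbb EY_0,\qquad \Gamma=\sum_{h\in\mathbb Z}\operatorname{Cov}(Y_0,Y_h). \tag{1}
$$

**Theorem 2.1** (Anonymous, 2026; informal)**.** *If $(p/\alpha)\log(1+\chi^2/p)$ is small enough, then $b<0<\mathbb Eg$. If instead $\alpha/p$ is small enough, then $\Gamma=\Theta(1)$ and $0<b\lesssim\sqrt{\Gamma p}$.*

The formal theorem consists of Propositions J.1 and J.2 of that paper. Propositions 3.1 and 3.2 below imply them, respectively.

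## 3 Proof of Theorem 2.1

We write $x_j=g_{-j}$, drop the time index from $M_0,V_0,Y_0$, and use $\|\cdot\|_r$ for the $L^r$ norm. Multiplying $g$ by a positive constant does not change $Y$, so each part can use its own normalization.

### 3.1 Wrong-way drift

**Proposition 3.1** (Reversal)**.** *Suppose $K_{+,2},K_{-,2}\le K$, and put $L=\log(1+\chi^2/p)$. For every $\alpha\in(0,1)$,*

$$
b\le\sqrt p-\frac{q^{\,3+L/\alpha}}{2K}. \tag{2}
$$

*In particular, $pL/\alpha\le1/(16K^2)$ implies $b\le-1/(8K)<0<\mathbb Eg$.*

*Proof.* Scale $g$ so that $m_-=1$. Split $Y=Y_+-Y_-$, where $Y_\pm=M_\pm/\sqrt V$ and $M_\pm=\sum_jw_jx_j^\pm$. By Cauchy–Schwarz, $Y_\pm^2\le\sum_jw_j\mathbf 1\{\pm x_j>0\}$. Hence

$$
\mathbb EY_+\le\sqrt p,\qquad 0\le Y_-\le1.
$$

Let $N=\lceil L/\alpha\rceil$, and let $F$ be the event that $x_0,\dots,x_{N-1}$ are all negative. We have $\beta^N\le e^{-L}\le p/\chi^2$ and $\mathbb E(g^+)^2\le Kpm_+^2\le K\chi^2/p$. By independence,

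$$
\mathbb E[M_-\mid F]\ge q,\qquad \mathbb E[V\mid F]\le K_{-,2}+\beta^N\,\mathbb E(g^+)^2\le2K.
$$

Applying Cauchy–Schwarz to $M_-=Y_-\sqrt V$ gives

$$
q^2\le\mathbb E[Y_-^2\mid F]\;\mathbb E[V\mid F]\le2K\,\mathbb E[Y_-\mid F].
$$

Since $\mathbb P(F)=q^N$, we obtain $\mathbb EY_-\ge q^{N+2}/(2K)$, which proves (2).

Now suppose $pL/\alpha\le1/(16K^2)$. Since $L/\alpha\ge\log3>1$, we have $\sqrt p\le1/(4K)$, and Bernoulli's inequality gives $q^{3+L/\alpha}\ge1-4pL/\alpha\ge3/4$. Thus $b\le1/(4K)-3/(8K)$. □

### 3.2 Memory-filled gradients

As in the original statement, we use the quantities

$$
b_\Delta=\frac{\mathbb Eg}{\sqrt{\mathbb Eg^2}},\qquad H=1+\frac{p\,\mathbb Eg^4}{(\mathbb Eg^2)^2}
$$

and the hypothesis

$$
\mathbb E(g^+)^2\ge\tfrac12\,\mathbb Eg^2,\qquad\text{equivalently}\qquad K_{+,2}\chi^2q\ge pK_{-,2}. \tag{3}
$$

Bounded conditional moments keep $H$ bounded as $p\to0$. Indeed, $qm_-^4\le pm_+^4$ and $\mathbb Eg^2\ge pK_{+,2}m_+^2$ give $H\le1+(K_{+,4}+K_{-,4})/K_{+,2}^2$.

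**Proposition 3.2** (Suppression)**.** *Assume* (3) *and $\alpha/p\le1/(400H)$. Then the series in* (1) *converges absolutely, and*

$$
|b-b_\Delta|\le\frac{7H\alpha}{\sqrt p},\qquad \frac1{288H}\le\frac1{36K_{+,2}}\le\Gamma\le2H. \tag{4}
$$

*If also $\alpha/p\le(1-1/\chi)/(400H)$, then*

$$
0<b\le2(1-1/\chi)\sqrt{p/K_{+,2}},\qquad \frac b{\sqrt\Gamma}\le12(1-1/\chi)\sqrt p. \tag{5}
$$

**Normalization.** Scale $g$ so that $\mathbb Eg^2=1$, and put

$$
G=\mathbb Eg^+,\qquad \mu=\mathbb Eg=b_\Delta=(1-1/\chi)G,\qquad \kappa=\mathbb Eg^4\ge1,\qquad \delta=\alpha\kappa.
$$

The hypotheses give $\alpha\le\delta\le H\alpha/p\le1/400$. By definition, $G^2=p\,\mathbb E(g^+)^2/K_{+,2}$. By Hölder's inequality, $(\mathbb E(g^+)^2)^3\le G^2\kappa$. Thus (3) yields

$$
\frac p{2K_{+,2}}\le G^2\le\frac p{K_{+,2}}\le p,\qquad \frac1\kappa\le8G^2. \tag{6}
$$

In particular, $K_{+,2}\le8p\kappa\le8H$.

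**Deleting one gradient.** Define

$$
A_j=M-w_jx_j,\qquad U_j=V-w_jx_j^2,\qquad Z_j=|A_j|\,U_j^{-3/2}.
$$

These variables depend only on the gradients other than $x_j$. The tangent line to the convex function $u^{-1/2}$ at $U_j$ gives

$$
0\le U_j^{-1/2}-V^{-1/2}\le\tfrac12w_jx_j^2\,U_j^{-3/2}. \tag{7}
$$

Since $Y=(A_j+w_jx_j)/\sqrt V$, it follows that

$$
\boxed{\;Y=\frac{A_j}{\sqrt{U_j}}+w_j\Big(\frac{x_j}{\sqrt V}-R_j\Big),\qquad |R_j|\le\tfrac12x_j^2Z_j.\;} \tag{8}
$$

We call $x_j/\sqrt V$ the numerator effect of $x_j$, and $R_j$ its denominator effect. To estimate them we need inverse moments of $U_j$.

**Lemma 3.3** (Inverse moments)**.** *If $\delta\le1/400$, then $\mathbb EU_j^{-r}\le(1+8\delta)^r\le1.02^r$ for all $j\ge0$ and $0<r\le6$.*

*Proof.* Let $f(s)=s/(1+\kappa s)$ for $s\ge0$. The inequality $e^{-y}\le1/(1+y)$ and Cauchy–Schwarz give

$$
1-\mathbb Ee^{-sg^2}\ge\mathbb E\frac{sg^2}{1+sg^2}\ge\frac{s\,(\mathbb Eg^2)^2}{\mathbb E[g^2(1+sg^2)]}=f(s).
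$$

Hence $\mathbb Ee^{-sg^2}\le e^{-f(s)}$. For $t\ge0$ and $i\ge1$, the identity $w_{i-1}-w_i=\alpha w_i/\beta$ gives

$$
\frac\delta\beta f(tw_i)\ge\log\Big(1+\frac\delta\beta f(tw_i)\Big)=\log\frac{1+\kappa tw_{i-1}}{1+\kappa tw_i}.
$$

Summed over $i\ge1$, the right side telescopes to $\log(1+\delta t)$. Because $f$ increases and $w_0$ is the largest weight,

$$
\mathbb Ee^{-tU_j}\le\exp\Big(-\sum_{i\ne j}f(tw_i)\Big)\le\exp\Big(-\sum_{i\ge1}f(tw_i)\Big)\le(1+\delta t)^{-\beta/\delta}.
$$

Tonelli's theorem, the beta integral and $\beta\ge1-\delta$ now give

$$
\mathbb EU_j^{-6}=\frac1{5!}\int_0^\infty t^5\,\mathbb Ee^{-tU_j}\,dt\le\prod_{k=1}^6\frac1{\beta-k\delta}\le(1-7\delta)^{-6}\le(1+8\delta)^6.
$$

Jensen's inequality covers $r<6$. □

*Proof of Proposition 3.2.* **Numerator effect.** Let $S(x)=\mathbf 1\{x>0\}-p$, and let $\phi$ be either $S$ or the constant function $1$. In both cases $|\phi|\le1$ and $0\le\mathbb E[\phi(g)g]\le G$, since

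$$
\mathbb E[S(g)g]=G-p\mu\in[qG,G].
$$

By (7), independence, Lemma 3.3 and (6),

$$
\Big|\mathbb E\frac{\phi(x_j)x_j}{\sqrt V}-\mathbb E[\phi(g)g]\,\mathbb EU_j^{-1/2}\Big|
\le\frac\alpha2\,\mathbb E|g|^3\,\mathbb EU_j^{-3/2}\le\alpha\sqrt\kappa=\frac{\delta}{\sqrt\kappa}\le3\delta G.
$$

Here we used $\mathbb E|g|^3\le\sqrt\kappa$. Jensen's inequality and $\mathbb EU_j\le1$ give $\mathbb EU_j^{-1/2}\ge1$, and the lemma gives $\mathbb EU_j^{-1/2}\le1+4\delta$. Therefore

$$
\Big|\mathbb E\frac{\phi(x_j)x_j}{\sqrt V}-\mathbb E[\phi(g)g]\Big|\le7\delta G. \tag{9}
$$

**Denominator effect.** We have $0\le\mathbb EA_j\le G$. The fourth-moment formula for an independent sum gives

$$
\mathbb E(A_j-\mathbb EA_j)^4\le3\Big(\sum_iw_i^2\Big)^2+16\kappa\sum_iw_i^4\le3\alpha^2+16\kappa\alpha^3\le4\alpha^2.
$$

By (6), $\alpha\le8\delta G^2\le G^2/50$. Hence $\|A_j\|_4\le G+\sqrt{2\alpha}\le1.2\,G$, and

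$$
\|Z_j\|_2\le\|A_j\|_4\,(\mathbb EU_j^{-6})^{1/4}\le1.2\cdot1.02^{3/2}\,G\le\tfrac54G. \tag{10}
$$

**Drift.** Since $b=\sum_jw_j\,\mathbb E[x_j/\sqrt V]$, estimate (9) with $\phi=1$ gives

$$
|b-\mu|\le7\delta G\le7H\alpha/\sqrt p. \tag{11}
$$

**Upper bound on the noise.** Let $\mathcal F_k=\sigma(g_s:s\le k)$ and $\Pi_k=\mathbb E[\,\cdot\mid\mathcal F_k]-\mathbb E[\,\cdot\mid\mathcal F_{k-1}]$. The $\Pi_k$ are mutually orthogonal projections in $L^2$. Reverse martingale convergence and Kolmogorov's zero–one law give $Y_t-b=\sum_{j\ge0}\Pi_{t-j}Y_t$.

The first term of (8) is a bounded function of the gradients other than $g_{-j}$, so $\Pi_{-j}$ annihilates it. Using $V\ge U_j$, independence, (10) and $G^2\le p$, we obtain

$$
\|\Pi_{-j}Y\|_2\le w_j\Big(\|U_j^{-1/2}\|_2+\tfrac12\sqrt\kappa\,\|Z_j\|_2\Big)\le w_j\Big(1.01+\tfrac58\sqrt{p\kappa}\Big)\le w_j\sqrt{2H}.
$$

Orthogonality and stationarity then give

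$$
\sum_{h\in\mathbb Z}|\operatorname{Cov}(Y_0,Y_h)|\le2H\sum_{h\in\mathbb Z}\sum_{j\ge0}w_jw_{j+|h|}=2H\Big(\sum_{j\ge0}w_j\Big)^2=2H.
$$

This proves absolute convergence and $\Gamma\le2H$. It also implies $n^{-1}\operatorname{Var}(\sum_{t=1}^nY_t)\to\Gamma$.

**Lower bound on the noise.** The variable $S(x_j)$ has mean zero, variance $pq$, and absolute value at most $q$. Multiply (8) by it and take expectations. The first term vanishes by independence. By (10), $\mathbb E|R_j|\le\frac12\mathbb EZ_j\le\frac58G$. Together with (9) and $q\ge1/2$, this gives

$$
\frac{\mathbb E[Y\,S(x_j)]}{w_j}\ge qG-7\delta G-\tfrac58qG\ge\Big(\tfrac38-14\delta\Big)qG\ge\frac{qG}3.
$$

Each update is independent of later gradients, so Cauchy–Schwarz yields

$$
\frac{qG}3\sum_{j=0}^{n-1}\Big(1-\frac jn\Big)w_j
\le\frac1n\operatorname{Cov}\Big(\sum_{t=1}^nY_t,\sum_{t=1}^nS(g_t)\Big)
\le\sqrt{\frac{pq}n\operatorname{Var}\Big(\sum_{t=1}^nY_t\Big)}.
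$$

Letting $n\to\infty$ and using (6), we find $\Gamma\ge qG^2/(9p)\ge1/(36K_{+,2})$. This completes (4).

**Conclusion.** Under the additional hypothesis, $\delta\le(1-1/\chi)/400$. Then (11) gives $|b-\mu|\le7\mu/400$, so

$$
0<b\le2\mu\le2(1-1/\chi)\sqrt{p/K_{+,2}}.
$$

Dividing by $\sqrt\Gamma\ge1/(6\sqrt{K_{+,2}})$ proves (5). □

### 3.3 The gap between the two regimes

The proof of Theorem 2.1 is now complete. For bounded $\chi$, its two conditions leave a gap of a factor $\log(1/p)$ in the ratio $p/\alpha$. Inequality (2) removes this factor.

**Corollary 3.4** (Reversal without the logarithm)**.** *Fix $K\ge1$, $\chi_0>1$ and $0<\theta<1/2$. There is $p_0>0$ such that $b<0$ whenever $K_{\pm,2}\le K$, $\chi\le\chi_0$, $p\le p_0$ and $p/\alpha\le\theta$.*

*Proof.* Since $-\log q\le p/q$,

$$
q^{\,3+L/\alpha}\ge\exp\Big(-\frac{3p+\theta\log(1+\chi_0^2/p)}{q}\Big)=p^{\theta+o(1)}\qquad(p\to0).
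$$

For small $p$ this exceeds $2K\sqrt p$, so (2) gives $b<0$. □

Thus, if the conditional moments are bounded and $\chi$ stays in a compact subset of $(1,\infty)$, only a constant factor in $p/\alpha$ separates reversal from suppression.

## 4 Conclusion and discussion

We have proved both parts of the rare-event theorem by direct estimates on the Adam ratio. Splitting its numerator by sign gives reversal. Deleting one gradient gives the drift, the summability of covariances, and the lower bound on the noise.

Like the original theorem, these results concern fixed model parameters and equal momenta. We have not optimized the constants or located the value of $p/\alpha$ at which the drift changes sign.

## A Related work

### A.1 The original proof

**Statements.** Proposition 3.1 gives Proposition J.1 of Anonymous (2026) with $c_K=1/(16K^2)$. It drops that proposition's hypotheses $K_{-,4}\le K$ and $\alpha\le a_K$.

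Proposition 3.2 gives their Proposition J.2 under the same hypotheses, with $c_H=1/(400H)$ and $C_H=7H$. Any upper bound for $H$ can be used in these constants. Their numerical constants $64$ and $16$ become $36$ and $12$, and the lower bound on $\Gamma$ no longer requires a margin $\chi-1$. Their Proposition J.5 is a separate fixed-law limit and is not part of Theorem 2.1.

**Arguments.** Table 1 lists what changes at each step. The largest saving is in the lower bound on $\Gamma$. The original proof shows that the update's correlation with the gradient sign is close to that of the linearized update. We need only that the denominator effect is too small to cancel the numerator effect. Estimates (9) and (10) show this, and both are already needed for the other bounds.

| Step | Anonymous (2026), Appendix J | This paper |
|---|---|---|
| Reversal | Event-free window, two Chebyshev bounds, two Markov bounds and a union bound | Event-free window and Cauchy–Schwarz |
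| Inverse moments | Paley–Zygmund reduction to a Bernoulli average, then a Laplace bound in two ranges | One telescoping Laplace bound |
| Inverse-weighted fluctuations | Lemma J.4, by double finite differences | Not needed; (10) uses Hölder's inequality |
| Drift | Linearization with a second-order remainder | Average of (9) |
| Upper bound on $\Gamma$ | Resampling, interpolation and derivative bounds, then projections | Projections applied to (8) |
| Lower bound on $\Gamma$ | Sign projection of the linearization, then a second interpolation with derivative errors and mixed moments | Multiply (8) by the centered sign |

Table 1: The steps of the two proofs.

### A.2 Rare gradients and adaptive normalization

Reddi et al. (2018) give periodic and iid examples in which occasional large gradients determine the descent direction and Adam moves against it. Zhou et al. (2019) trace such failures to the dependence between a gradient and its own denominator. Heilman & Mohanty (2026) obtain counterexamples with uniformly bounded slopes for all momentum parameters, including an iid example. These constructions choose a particular gradient stream, whereas Theorem 2.1 is uniform over a class of laws.

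Kar (2026) computes RMSProp's biased fixed point for a token that arrives periodically, and identifies the ratio of arrival time to memory length as the controlling parameter. Kim (2026) bounds the positive part of the update for a two-point law by conditioning on the latest outlier. Dereich & Jentzen (2024) study the stationary mean update as a vector field and develop approximations to it. These results describe the drift. Theorem 2.1 also compares it with the integrated noise, uniformly in the event probability.

### A.3 Probabilistic tools

Replacing an adaptive denominator by one that is independent of a given gradient is a standard step in convergence proofs (see Défossez et al., 2020), and (7) is an inequality of this kind. Negative moments are classically obtained from Laplace transforms (Cressie et al., 1981). The projection bound on covariances follows Hannan (1973) and Wu (2005). The lower bound on $\mathbb EY_-$ in Proposition 3.1 is a form of the second-moment method. Our contribution is to combine these tools through observations O1–O3.
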